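# NoiseFirst: Near-Optimal Private Covariance Estimation for Sub-Gaussian Data, from Approximate to Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to estimate the covariance of a $d$-dimensional sub-Gaussian distribution to Mahalanobis error $\alpha\le 1/2$ under $(\varepsilon,\delta)$-differential privacy. The result holds for large $d$, $\varepsilon\le1$ and every $0\le\delta\le(\varepsilon/d)^2$. Apart from the costs of sampling error and of coarsely locating the covariance, the answer is
$$\frac{d^{3/2}\sqrt{d+\min\{\log(1/\delta),\,d^2\}}}{\alpha\varepsilon}.$$
Thus sub-Gaussian data admit the Gaussian rate down to $\delta=e^{-d}$, and below that this term grows by a factor of up to $\sqrt d$. The upper bound rests on a modification of the Gaussian mechanism that draws the noise first and then discards the points that correlate with it. Its noise variance multiplies $\log(1/\delta)$ by a bound on the inner products between *different* points, in place of the squared sensitivity.

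## 1 Introduction

Private covariance estimation underlies private regression, principal component analysis and affine-invariant mean estimation. For exactly Gaussian data it is well understood. Once the covariance has been roughly located, privacy costs about $d^2/(\alpha\varepsilon)$ samples, however small $\delta$ is [BKSW19, AAK21, HKMN23].

Data are seldom exactly Gaussian. The CoinPress estimator of Biswas, Dong, Kamath and Ullman [BDKU20], building on [KLSU19], needs only sub-Gaussian tails. It repeatedly clips the points and adds Gaussian noise to their second moment. As an $(\varepsilon,\delta)$-private algorithm it needs about $d^2\sqrt{\log(1/\delta)}/(\alpha\varepsilon)$ samples. The extra factor comes from the Gaussian mechanism, and for worst-case sums it cannot be avoided [SU16].

This leaves open whether light tails are enough to obtain the Gaussian rate. We show that they are enough for exponentially small $\delta$, and we find the point at which they stop being enough.

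### 1.1 Contributions

Write $L=\log(1/\delta)$ and $L_*=\min\{L,d^2\}$, with $L=\infty$ when $\delta=0$. Let $n^*$ be the optimal sample size when the covariance is known to lie between $I$ and $KI$. Section 1.2 gives the formal definition.

**Theorem 1.1.** *There are absolute constants $d_0,c,C>0$ such that the following holds. Let $d\ge d_0$, $0<\alpha\le1/2$, $0<\varepsilon\le1$, $0\le\delta\le(\varepsilon/d)^2$ and $2\le K\le\infty$, where $\delta>0$ or $K<\infty$. Put*
$$N=\frac{d^2}{\alpha^2}+\frac{d^{3/2}\sqrt{d+L_*}}{\alpha\varepsilon}+\frac{\min\{L,\ d^2\log K\}}{\varepsilon}.$$
*Then $cN\le n^*\le N\log^C N$. The upper bound is attained in polynomial time if $\delta=0$, or $\delta\ge e^{-d}$, or $\log K\le\sqrt d$.*

The middle term is the new one. The table shows the coefficient of $1/(\alpha\varepsilon)$, omitting logarithms of the sample size.

| | $L\le d$ | $d\le L\le d^2$ | $L\ge d^2$ |
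|---|---|---|---|
| Gaussian data | $d^2$ | $d^2$ | $d^2$ |
| Sub-Gaussian data, upper bound from earlier mechanisms | $d^2\sqrt L$ | $d^{5/2}$ | $d^{5/2}$ |
| Sub-Gaussian data, our upper and lower bound | $d^2$ | $d^{3/2}\sqrt L$ | $d^{5/2}$ |

The improvement is largest at $\delta=e^{-d}$, where it is a factor of about $\sqrt d$. There we obtain the Gaussian rate in polynomial time with no prior bound on the covariance. For $\delta=1/\mathrm{poly}(n)$ we do not improve on the Gaussian mechanism.

The lower bound on the middle term uses only mixtures of centered Gaussians whose covariances lie between $I$ and $2I$. So for very small $\delta$, mild heterogeneity in a population already makes estimation polynomially harder.

Our main tool applies to any sum of vectors. Suppose that typical inputs have norms at most $\Delta$ and pairwise inner products at most $\mu$ in absolute value. The Gaussian mechanism uses noise of scale $\Delta\sqrt L/\varepsilon$. For $\varepsilon\le1$, our mechanism NoiseFirst is private on all inputs. On typical inputs it returns, with high probability, the exact sum plus Gaussian noise of scale
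$$O\Big(\sqrt{\Delta^2\log n+\mu L}\,\big/\,\varepsilon\Big).$$
For outer products of sub-Gaussian vectors, $\Delta^2\approx d^2$ and $\mu\approx d$. This explains the transition at $L=d$.

**Approach.** The Gaussian mechanism leaks too much about a point $a_i$ when the noise $z$ happens to have a large inner product with $a_i$. The usual remedy is to increase the noise until this has probability $\delta$. We instead look at $z$ and smoothly remove such points from the sum.

This introduces feedback. With the output held fixed, deleting one point changes the implied noise, which changes the weights of other points, and so on. For nearly orthogonal points the feedback is a contraction, unless about $\Delta^2/\mu$ points correlate with the noise at once. That event has probability exponentially small in $\Delta^2/\mu$. A greedy matching enforces near-orthogonality on arbitrary inputs.

### 1.2 Problem Formulation

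We call a mean-zero distribution on $\mathbb R^d$ with covariance $\Sigma$ *sub-Gaussian* if
$$\mathbb E\, e^{\langle v,X\rangle}\le e^{v^\top\Sigma v}\qquad\text{for all }v .$$
A Gaussian satisfies this with half the exponent. A larger constant in the exponent would affect only our constants. An unknown mean can be removed by replacing pairs of samples with $(X-X')/\sqrt2$.

Let $\mathcal P_K$ be the class of sub-Gaussian distributions with $I\preceq\Sigma\preceq KI$. In $\mathcal P_\infty$, every positive definite $\Sigma$ is allowed. As in [BDKU20], the Mahalanobis error is
$$\|\hat\Sigma-\Sigma\|_\Sigma=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F .$$
The *relative spectral error* uses the operator norm $\|\cdot\|$ instead.

Define $n^*$ as the least $n$ for which some $(\varepsilon,\delta)$-private estimator, given $n$ independent samples from any $P\in\mathcal P_K$, has Mahalanobis error at most $\alpha$ with probability at least $9/10$. Privacy must hold for all datasets.

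The letters $c,C$ denote absolute constants that may change between occurrences, and $\tilde O(f)$ means $O(f\log^Cf)$. Running times assume real arithmetic and exact sampling of the noise.

### 1.3 Related Work

**Gaussian data.** The Gaussian row of the table follows from [BKSW19, AAK21], and [HKMN23] attains it in polynomial time. The lower bound $d^2/(\alpha\varepsilon)$ is due to [KMS22, Nar23, PH24]. We include a short proof for our class so that its parameter range is explicit.

**Sub-Gaussian and bounded data.** Our preconditioning recursion is that of [BDKU20]. Brown, Hopkins and Smith [BHS23] handle $K=\infty$ in polynomial time, and we use their construction in one regime.

Under pure privacy, the mechanisms of [Nik23, dON25] for bounded data give $d^{5/2}/(\alpha\varepsilon)$ after clipping. Packing lower bounds for bounded data appear in [Set26]. The paper [Ver26] studies distributional versions under pure and concentrated privacy, mainly for vertically partitioned data. We therefore do not claim the exponent $5/2$ at $\delta=0$ as new. Our contributions are the mechanism and the matching bounds between the two known endpoints.

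**Techniques.** Combining fingerprinting with group privacy is an idea of Steinke and Ullman [SU16]. They duplicate records, whereas we use mixture components so that the sample remains independent and sub-Gaussian. The fingerprinting identity is from [DSSUV15].

FriendlyCore [TCKMS22] uses a stable filter to enforce a pairwise condition. The stability of greedy matching that we use is familiar from online matching [KVV90, BM08]. Individual privacy filters [FZ21] drop points whose budgets are spent, but they account for norms and not for the realized noise. Our change of variables is related to the analysis of objective perturbation [CMS11]. Rounding and mixing with the uniform distribution is a known way to obtain pure privacy; see [LWMW25].

## 2 Preliminaries

Two random variables $Y,Y'$ are *$(\varepsilon,\delta)$-close* if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged.

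**Definition 2.1** ([DMNS06]). An algorithm is *$(\varepsilon,\delta)$-differentially private* (DP) if its outputs are $(\varepsilon,\delta)$-close on any two datasets that differ by replacing one record. The case $\delta=0$ is *pure* privacy.

**Lemma 2.2** (Standard properties; see [DR14]).

1. *Post-processing preserves privacy, and privacy parameters add under composition.*
2. *Running adaptively chosen $(\varepsilon,\delta)$-DP algorithms on fixed disjoint batches is $(\varepsilon,\delta)$-DP.*
3. *If $M$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ in at most $k$ records, then*
$$\Pr[M(X)\in E]\le e^{k\varepsilon}\big(\Pr[M(X')\in E]+\delta/\varepsilon\big).$$

Appendix C collects the tail bounds we need.

## 3 New Algorithms for Sums and Covariances

This section gives the algorithms and their guarantees. The proofs are in Appendix A.

### 3.1 Private Sums of Nearly Orthogonal Vectors

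Call a family of vectors *$(\Delta,\mu)$-incoherent* if $\|a_i\|\le\Delta$ for all $i$ and $|\langle a_i,a_j\rangle|\le\mu$ for all $i\ne j$.

Let $\psi$ be the even function that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and satisfies $\psi(1+u)=1-10u^3+15u^4-6u^5$ for $u\in[0,1]$. It is twice continuously differentiable, with $0\le\psi\le1$, $|\psi'|\le2$ and $|\psi''|\le6$.

> **Algorithm 1: NoiseFirst**
>
> **Input:** $a_1,\dots,a_m\in\mathbb R^D$, a public bound $n\ge\max\{m,2\}$, and $\Delta,\mu,\varepsilon,\delta$.
>
> 1. Set $\tau=4\sqrt{\Delta^2\log(2n)+\mu\log(3/\delta)}$ and $\sigma=10\tau/\varepsilon$.
> 2. Replace every $a_i$ of norm greater than $\Delta$ by $0$. Set $U=[m]$.
> 3. For each pair $i<j$ in lexicographic order: if $i,j\in U$ and $|\langle a_i,a_j\rangle|>\mu$, remove both from $U$.
> 4. Draw $z\sim\mathcal N(0,I_D)$.
> 5. Return $\displaystyle Y=\sigma z+\sum_{i\in U}\psi\big(\langle a_i,z\rangle/\tau\big)\,a_i$.

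The privacy proof has two parts. First, deleting one input changes the final set $U$ by exactly one element. Second, the effect of that element on $Y$ can be cancelled by moving $z$. Outside a rare event, this movement is a short combination of vectors whose inner products with $z$ are at most $2\tau$ in absolute value. It therefore changes the Gaussian log-density by only $O(\tau/\sigma)$.

**Theorem 3.1.** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $0<\mu\le\Delta^2$. Algorithm 1 is $(\varepsilon,\delta)$-DP. If its input is $(\Delta,\mu)$-incoherent, then with probability at least $1-(2n)^{-7}$ it returns $\sum_ia_i+\sigma z$, where*
$$\sigma=\frac{40}{\varepsilon}\sqrt{\Delta^2\log(2n)+\mu\log(3/\delta)} .$$

### 3.2 Private Covariance Estimation

Identify symmetric matrices, under the Frobenius inner product, with $\mathbb R^D$ for $D=d(d+1)/2$. The relevant identity is
$$\langle ww^\top,w'w'^\top\rangle=\langle w,w'\rangle^2 .$$
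For isotropic sub-Gaussian vectors this is at most about $d^2$ when $w=w'$, and at most about $d$ when $w,w'$ are independent.

> **Algorithm 2: One covariance step**
>
> **Input:** a batch $X_1,\dots,X_m$, a public matrix $B\succ0$, the total sample size $n$, and $\varepsilon,\delta$.
>
> 1. Set $W_i=B^{-1/2}X_i$, $\Delta=60(d+\log n)$, $\mu=48\Delta\log n$ and $\delta_0=\varepsilon n^{-7}(4n+1)^{-D}$.
> 2. Run Algorithm 1 on the matrices $W_iW_i^\top$ with privacy parameters $(\varepsilon,\max\{\delta,\delta_0\})$. Let $Z$ be its output divided by $m$.
> 3. If $\delta<\delta_0$, round each entry of $Z$ to the nearest point of $\frac1n\mathbb Z\cap[-2,2]$. Then, in this case only, with probability $n^{-7}$ replace $Z$ by a uniformly random symmetric matrix with entries in that set.
> 4. Return $Z$.

**Lemma 3.2.** *For $0<\varepsilon\le1$ and $0\le\delta\le1/2$, Algorithm 2 is $(\varepsilon,\delta)$-DP. Suppose that the batch is sampled from a sub-Gaussian distribution with $\Sigma\preceq B$, that $0<\xi\le1$, and that*
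$$n\ \ge\ m\ \ge\ C\Big(\frac d{\xi^2}+\frac{d\sqrt{d+L_*}}{\xi\varepsilon}\Big)\log^Cn .$$
*Then $\|Z-B^{-1/2}\Sigma B^{-1/2}\|\le\xi$ with probability $1-O(n^{-7})$.*

We insert this step into the recursion of [BDKU20]. Each round uses a fresh batch, so that the current matrix $B$ is independent of the points whose inner products are tested.

> **Algorithm 3: Iterated estimation**
>
> 1. Set $t=\lceil\log_2K\rceil$ and $B=KI$. Split the sample into $t+1$ batches.
> 2. On each of the first $t$ batches, obtain $Z$ from Algorithm 2. Replace $B$ by $B^{1/2}(Z+\frac14I)B^{1/2}$ if that matrix is positive definite.
> 3. Obtain $Z$ from the last batch and return $\hat\Sigma=B^{1/2}ZB^{1/2}$.

**Theorem 3.3.** *Let $d\ge2$, $0<\alpha,\varepsilon\le1$, $0\le\delta\le1/2$ and $2\le K<\infty$. Algorithm 3 is $(\varepsilon,\delta)$-DP and runs in polynomial time. With suitable batch sizes totalling*
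$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{d+L_*}}{\varepsilon}\Big(\frac1\alpha+\log K\Big)\Big),$$
*it has relative spectral error at most $\alpha$ with probability at least $0.99$, for every $P\in\mathcal P_K$.*

Mahalanobis error $\alpha$ follows by asking for spectral error $\alpha/\sqrt d$.

### 3.3 Removing the Prior Bound

When $K$ is very large or infinite, we replace the first $t$ rounds by a coarse estimator. Neither construction below is new in its idea. Part (a) combines locally small covers [AAK21] with a distance-to-typical-data score [AUZ23, HKMN23]. Part (b) is the construction of [BHS23]. We give proofs because we need the dependence on $\delta$.

**Lemma 3.4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There are $(\varepsilon,\delta)$-DP algorithms that, for every $P\in\mathcal P_\infty$, return a matrix $B$ with $\Sigma\preceq B\preceq C\Sigma$ with probability at least $0.95$, using*

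*(a) $O((d^2+L)/\varepsilon)$ samples, with no bound on running time; or*

*(b) $\tilde O(d(d+L)/\varepsilon)$ samples, in polynomial time.*

## 4 Lower Bounds

The hard distributions contain several small subpopulations, each with its own covariance. If each subpopulation contributes at most about $L/\varepsilon$ records, group privacy still gives its covariance some protection. An accurate estimate of the overall covariance, however, reveals the average of these matrices. A fingerprinting argument shows that the two are incompatible when there are fewer than about $d/\sqrt{L_*}$ subpopulations.

**Theorem 4.1.** *Let $d\ge d_0$, $0<\alpha\le c\sqrt d$, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^2$. Suppose an $(\varepsilon,\delta)$-DP estimator has Mahalanobis error at most $\alpha$, with probability at least $9/10$, on every finite mixture of centered Gaussians with covariances between $I$ and $2I$. Then*
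$$n\ge c\Big(\frac{d^2}{\alpha^2}+\frac{d^{3/2}\sqrt{d+L_*}}{\alpha\varepsilon}\Big).$$

These mixtures belong to $\mathcal P_2$, since their moment generating functions are at most $e^{\|v\|^2}\le e^{v^\top\Sigma v}$.

Because $\alpha$ may be as large as $c\sqrt d$, the theorem also applies to spectral error. Under its assumptions on $d,\varepsilon,\delta$, Theorem 3.3 is optimal up to logarithms when the spectral error is below a small constant and $K$ is polynomial in $d$.

The last term of Theorem 1.1 comes from a standard packing argument.

**Lemma 4.2.** *Under the assumptions of Theorem 1.1, $n^*\ge c\min\{L,d^2\log K\}/\varepsilon$.*

Both statements are proved in Appendix B. Together they give the lower bound in Theorem 1.1.

## 5 Conclusions

For private covariance estimation, sub-Gaussian tails give the Gaussian rate while $\log(1/\delta)$ is at most about $d$. Beyond that point the accuracy cost of privacy grows as $\sqrt{\log(1/\delta)}$, until it reaches the pure-privacy rate at $\log(1/\delta)\approx d^2$. One modification of the Gaussian mechanism attains this whole curve up to logarithms.

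We have not determined the logarithmic factors, optimized constants, or run experiments. We also do not have a sample-optimal polynomial-time algorithm throughout the regime where both $0<\delta<e^{-d}$ and $\log K>\sqrt d$.

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 3.1

**Accuracy.** Steps 2 and 3 leave an incoherent input unchanged. Every weight in Step 5 equals $1$ unless $|\langle a_i,z\rangle|>\tau$ for some $i$. This has probability at most $2ne^{-\tau^2/(2\Delta^2)}\le(2n)^{-7}$.

Privacy follows from two lemmas.

**Lemma A.1.** *The vectors that survive Step 3 are $(\Delta,\mu)$-incoherent. If Step 3 starts from $[m]\setminus\{j\}$ instead of $[m]$, its final set changes by the insertion or deletion of exactly one index.*

*Proof.* Call a pair *conflicting* if its inner product exceeds $\mu$ in absolute value. Two conflicting indices cannot both survive, since both would have been present when their pair was examined.

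Run the two executions together. We claim that their current sets always have the form $T$ and $T\cup\{u\}$, in some order, with $u\notin T$. This holds initially. A pair that avoids $u$ has the same effect on both sets. A pair $\{u,v\}$ has an effect only if it conflicts and $v\in T$. In that case the sets become $T$ and $T\setminus\{v\}$, which again have the claimed form. ∎

For an index set $U$, write
$$F_U(z)=\sigma z+\sum_{i\in U}\psi(\langle a_i,z\rangle/\tau)\,a_i .$$

**Lemma A.2.** *Let $(a_i)_{i\in U}$ be $(\Delta,\mu)$-incoherent, with $|U|\le n$, and let $j\in U$. For standard Gaussian $z$, the variables $F_U(z)$ and $F_{U\setminus\{j\}}(z)$ are $(\varepsilon/2,\delta/3)$-close.*

*Proof.* Set $k=\lceil\Delta^2/\mu\rceil$ and $q=\Delta^2/(\sigma\tau)$. Since $\tau^2\ge16\Delta^2$ and $\sigma\ge10\tau$,
$$q\le\frac{\tau}{16\sigma}\le\frac1{160}.\tag{1}$$
The Gram matrix of any $k$ or fewer of the vectors has absolute row and column sums at most
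$$\Delta^2+(k-1)\mu\le2\Delta^2 .\tag{2}$$
For $x>0$, let $\Omega_x$ be the set of $z$ for which fewer than $k$ indices $i\in U$ satisfy $|\langle a_i,z\rangle|\ge x$. This set is open.

*Step 1: the exceptional event.* If $z\notin\Omega_{\tau/2}$, then some signed sum $a$ of $k$ distinct vectors has $\langle a,z\rangle\ge k\tau/2$. By (2), $\|a\|^2\le2k\Delta^2$. There are at most $(2n)^k$ such sums, so
$$\Pr[z\notin\Omega_{\tau/2}]\le(2n)^k\exp\Big(-\frac{k\tau^2}{16\Delta^2}\Big)=\exp\Big(-\frac{k\mu}{\Delta^2}\log\frac3\delta\Big)\le\frac\delta3 .\tag{3}$$

*Step 2: a vector field that preserves the output.* For $s\in[0,1]$, let $w_i=1$ for $i\neq j$, and let $w_j$ be either $s$ or $1-s$. The two choices will give the two directions of closeness. Abbreviate $\psi_i=\psi(\langle a_i,z\rangle/\tau)$, and define $\psi_i'$ and $\psi_i''$ in the same way. Put
$$F_s(z)=\sigma z+\sum_{i\in U}w_i\psi_ia_i .$$
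Its Jacobian in $z$ is
$$J=\sigma I+\sum_{i\in U}b_ia_ia_i^\top,\qquad b_i=w_i\psi_i'/\tau,\qquad|b_i|\le2/\tau .$$

Fix $z\in\Omega_\tau$. Let $S$ consist of $j$ and the indices with $|\langle a_i,z\rangle|\ge\tau$. Then $|S|\le k$, and $\psi_i'=\psi_i''=0$ outside $S$. Let $G$ be the Gram matrix of $S$, and let $H=\mathrm{diag}(b_i)_{i\in S}$. By (1) and (2),
$$\|J/\sigma-I\|\le4q\le\tfrac12,\qquad\|HG/\sigma\|_{\ell_1\to\ell_1}\le4q\le\tfrac12 .$$
Hence $J$ is invertible with $\|J^{-1}\|\le2/\sigma$. Let $\lambda=(I+HG/\sigma)^{-1}e_j$. Multiplying by $J$ verifies that
$$J^{-1}a_j=\frac1\sigma\sum_{i\in S}\lambda_ia_i,\qquad\text{and}\qquad\|\lambda\|_1\le2 .\tag{4}$$

On $[0,1]\times\Omega_\tau$, define the continuously differentiable field
$$v_s(z)=-J^{-1}\partial_sF_s(z)=\mp\psi_jJ^{-1}a_j .$$
Along any solution of $\dot z_s=v_s(z_s)$, the value $F_s(z_s)$ is constant.

*Step 3: bounds on the field.* Clearly $\|v_s\|\le2\Delta/\sigma$.

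Since $\lambda=e_j-HG\lambda/\sigma$, a coordinate $\lambda_i$ with $i\ne j$ is nonzero only if $b_i\ne0$. This forces $|\langle a_i,z\rangle|\le2\tau$. Likewise $v_s(z)\neq0$ forces $|\langle a_j,z\rangle|\le2\tau$. So (4) gives
$$|\langle z,v_s(z)\rangle|\le4\tau/\sigma .\tag{5}$$

Differentiating $\psi_jJ^{-1}a_j$ in $z$ and taking the trace gives
$$\mp\operatorname{div}v_s=\frac{\psi_j'}{\tau}\,a_j^\top J^{-1}a_j-\psi_j\sum_{i\in S}\frac{w_i\psi_i''}{\tau^2}\,(a_i^\top J^{-1}a_i)(a_i^\top J^{-1}a_j).$$
Here $|a_i^\top J^{-1}a_i|\le2\Delta^2/\sigma$. By (2) and (4),
$$\sum_{i\in S}|a_i^\top J^{-1}a_j|=\|G\lambda\|_1/\sigma\le4\Delta^2/\sigma .$$
Therefore, by (1),
$$|\operatorname{div}v_s|\le4q+48q^2\le\tau/\sigma .\tag{6}$$

*Step 4: change of variables.* Start the flow at $z_0\in\Omega_{\tau/2}$. On the closed ball of radius $3\Delta/\sigma$ around $z_0$, each inner product $\langle a_i,z\rangle$ changes by at most $3q\tau<\tau/2$. That ball therefore lies in $\Omega_\tau$. The speed is at most $2\Delta/\sigma$, so the solution exists for all $s\in[0,1]$.

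Let $T_s$ be the flow map on $\Omega_{\tau/2}$. By uniqueness and differentiable dependence for ordinary differential equations, it is a $C^1$ diffeomorphism onto its image. Also $F_1\circ T_1=F_0$. Note that we do not need $F_s$ itself to be injective.

Let $g$ be the standard Gaussian density. Liouville's formula, (5) and (6) give
$$\Big|\frac{d}{ds}\log\big(g(z_s)\det\nabla T_s(z_0)\big)\Big|=\big|-\langle z_s,v_s\rangle+\operatorname{div}v_s\big|\le\frac{5\tau}\sigma=\frac\varepsilon2 .$$
For an event $E$, let $A=\Omega_{\tau/2}\cap F_0^{-1}(E)$. Then
$$\int_Ag\ \le\ e^{\varepsilon/2}\int_Ag(T_1z)\det\nabla T_1(z)\,dz\ =\ e^{\varepsilon/2}\int_{T_1(A)}g\ \le\ e^{\varepsilon/2}\Pr[F_1(z)\in E].$$
Adding the probability in (3) proves the lemma. ∎

**Privacy.** Suppose two inputs differ in record $j$. By the two lemmas, the output on each is $(\varepsilon/2,\delta/3)$-close to the output with record $j$ omitted. The two outputs are therefore $(\varepsilon,(1+e^{\varepsilon/2})\delta/3)$-close. Since $1+e^{1/2}<3$, Theorem 3.1 follows. ∎

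### A.2 Proof of Lemma 3.2

**Privacy.** For $\delta\ge\delta_0$ this is Theorem 3.1. Otherwise let $R=(4n+1)^D$ be the number of grid matrices, and let $\beta=n^{-7}$. Let $p,p'$ be the probabilities of a given grid matrix, just after rounding, on neighboring inputs. Then $p\le e^\varepsilon p'+\delta_0$ and $\delta_0=\varepsilon\beta/R$. Hence
$$(1-\beta)p+\beta/R\le e^\varepsilon\big((1-\beta)p'+\beta/R\big),$$
which is pure privacy.

**Accuracy.** Since $\Sigma\preceq B$, the vectors $W_i$ satisfy the hypothesis of Fact C.1. By part (b), each has $\|W_i\|^2\le\Delta$ except with probability $n^{-10}$. Given such a $W_i$, part (a) shows that $\langle W_i,W_j\rangle^2\le\mu$ except with probability $2n^{-12}$, for each $j\neq i$. So the outer products are $(\Delta,\mu)$-incoherent with probability $1-O(n^{-7})$.

The assumption on $m$ implies $n\ge1/\varepsilon$, so $\log(1/\delta_0)=O(d^2\log n)$. It follows that
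$$\sigma\le C\sqrt{d(d+L_*)}\,(\log n)^C/\varepsilon .$$
By Theorem 3.1 and Facts C.1(c) and C.2, with probability $1-O(n^{-7})$ the error before rounding is at most
$$C\Big(\sqrt{\frac{d+\log n}m}+\frac{d+\log n}m+\frac{\sigma\sqrt{d+\log n}}m\Big)\le\frac\xi2 .$$
On this event all entries of $Z$ lie in $[-2,2]$. Rounding then adds at most $d/n\le\xi/2$ in operator norm. ∎

### A.3 Proof of Theorem 3.3

The batches are disjoint, so privacy follows from Lemmas 2.2 and 3.2. Every step takes polynomial time.

Choose the first $t$ batch sizes from Lemma 3.2 with $\xi=1/4$, and the last with $\xi=\alpha/3$. Their total is as claimed. If $\Sigma\preceq B$ and a round succeeds, the updated matrix $B'$ satisfies
$$\Sigma\preceq B'\preceq\Sigma+\tfrac12B .$$
After $t$ successful rounds, $\Sigma\preceq B\preceq2\Sigma+2^{-t}KI\preceq3\Sigma$. The last step then has relative spectral error at most $\|\Sigma^{-1/2}B^{1/2}\|^2\,\alpha/3\le\alpha$. There are at most $n$ rounds, so the total failure probability is $O(n^{-6})$. ∎

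### A.4 Proof of Lemma 3.4

In both parts, an algorithm that aborts or obtains a singular matrix returns $I$.

**Part (a).** For a small constant $\gamma>0$ and $n\ge Cd$, with probability at least $0.99$,
$$\tfrac12\Sigma\preceq\frac1n\sum_{i\in S}X_iX_i^\top\preceq2\Sigma\qquad\text{whenever }|S|\ge(1-\gamma)n .\tag{7}$$
To see this, whiten the data and apply Fact C.1(c) to the full sample. Apply it also to every set of $\lfloor\gamma n\rfloor$ points, with $u=2\gamma n\log(e/\gamma)$. By a union bound, each such set contributes at most $C(d/n+\gamma\log(e/\gamma))\le1/4$ in operator norm.

Call positive definite matrices $A,A'$ *comparable* if $A\preceq2A'$ and $A'\preceq2A$. Fix a maximal family $\mathcal C$ of pairwise incomparable matrices. For any $A_0\succ0$ and $R\geq1$, at most $(3R)^D$ members of $\mathcal C$ lie between $A_0$ and $RA_0$. Indeed, after whitening by $A_0$, they are $1$-separated in an operator-norm ball of radius $R$.

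Say that a dataset *fits* $A$ if $A/4\preceq\frac1n\sum_{i\in S}x_ix_i^\top\preceq4A$ whenever $|S|\ge(1-\gamma)n$. Let $s(A,X)$ be the least number of records that must be replaced to make $X$ fit $A$. This score has sensitivity one.

Put $r=\lfloor\gamma n/2\rfloor$. If $A$ and $A'$ both have score at most $r$, the two fitting datasets share at least $(1-\gamma)n$ records. Thus $A/16\preceq A'\preceq16A$. So on every dataset, at most $R_0=768^D$ members of $\mathcal C$ have score at most $r$.

Give each such member weight $e^{-\varepsilon s(A,X)/2}$, give all others weight zero, and give "abort" weight $e^{-\varepsilon r/4}$. Sample in proportion to weight. Choose $n=O((d^2+L)/\varepsilon)$ so that $\delta':=R_0e^{-\varepsilon r/4}\le\delta/3$.

Write $w_X(E)$ for the total weight of a set $E$ of outcomes. For neighboring $X,X'$, only members of score exactly $r$ can lose their weight entirely. Hence
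$$w_X(E)\le e^{\varepsilon/2}w_{X'}(E)+\delta'\,w(\text{abort}).$$
The same inequality bounds the ratio of the two normalizing constants by $e^{\varepsilon/2}+\delta'$. The algorithm is therefore $(\varepsilon,3\delta')$-DP.

Under (7), a member of $\mathcal C$ comparable to $\Sigma$ has score zero. The algorithm then aborts with probability at most $e^{-\varepsilon r/4}<0.01$. Every other possible outcome $A$ is within a factor $32$ of $\Sigma$, and we return $B=32A$.

**Part (b).** Let $r=\lceil C(d+L)/\varepsilon\rceil$. Call an index set $S$ *$u$-flat* if $u\,x_ix_i^\top\preceq\sum_{l\in S}x_lx_l^\top$ for all $i\in S$. Unions of $u$-flat sets are $u$-flat, and the largest one is found by repeatedly deleting violators. Deleting one element of a $u$-flat set leaves a $(u-1)$-flat set.

For $0\le\ell\le2r$, let $S_\ell$ be the largest $(4r-\ell)$-flat set. These sets increase with $\ell$. Use primes for a dataset that differs in record $j$. Then $S_\ell\setminus\{j\}\subseteq S'_{\ell+1}$ for $\ell<2r$. Consequently the score
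$$s=\min\Big\{r,\ \min_{0\le\ell\le r}(\ell+n-|S_\ell|)\Big\}$$
has sensitivity two.

Abort if $s+\mathrm{Laplace}(4/\varepsilon)>r/2$. Otherwise set
$$w_i=\frac1r\,\#\{\ell\in(r,2r]:i\in S_\ell\},\qquad V=\sum_iw_ix_ix_i^\top,$$
and release $m=O(d)$ independent samples from $\mathcal N(0,V/n)$.

If either neighboring dataset has score $r$, both abort with probability at least $1-\delta$. So assume $s,s'<r$. Then $S_{r+1}$ and $S'_{r+1}$ each miss fewer than $r$ indices. Since $S_{2r}$ is $2r$-flat,
$$V\succeq\sum_{i\in S_{r+1}}x_ix_i^\top\succeq\frac12\sum_{i\in S_{2r}}x_ix_i^\top .$$
Thus $x_ix_i^\top\preceq V/r$ whenever $w_i>0$.

For $i\ne j$ we have $w_i-w_i'\le1/r$, and this difference is positive only outside $S'_{r+1}$. The symmetric statement also holds. So $V-V'=Q-Q'$, where $Q$ and $Q'$ are nonnegative combinations of outer products from the respective supports, each of total weight at most $2$. In particular $V'\succeq(1-2/r)V$ and $V\succeq(1-2/r)V'$. On their common range, $E=V^{1/2}V'^{-1}V^{1/2}-I$ therefore has nuclear norm at most $6/r$.

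With standard Gaussian vectors $g_l$ on that range, the log-likelihood ratio of the release is
$$\frac12\operatorname{tr}\Big(E\sum_{l\le m}g_lg_l^\top\Big)-\frac m2\log\det(I+E).$$
By Fact C.2, this is $O((d+L)/r)\le\varepsilon/2$ except with probability $\delta$. Composing with the Laplace test proves privacy.

If $n\ge Cr(d+\log n)$, Fact C.1 shows that with probability at least $0.99$ the whole sample is $4r$-flat and $V/n$ is within a factor $2$ of $\Sigma$. Then $s=0$. With probability at least $0.98$, the test passes and the empirical covariance of the released vectors is within a factor $2$ of $V/n$. Four times that matrix is the required $B$. ∎

### A.5 Proof of the Upper Bound in Theorem 1.1

Theorem 3.3 with spectral error $\alpha/\sqrt d$ uses
$$\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^{3/2}\sqrt{d+L_*}}{\alpha\varepsilon}+\frac{d\sqrt{d+L_*}\,\log K}{\varepsilon}\Big)$$
samples and polynomial time. This is $\tilde O(N)$ if $\log K\le\sqrt d$. It is also $\tilde O(N)$ if $d^2\log K\le L$, which includes $\delta=0$.

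If $L<d^2\log K$, obtain $B$ from Lemma 3.4(a). Then run Algorithm 2 on a fresh batch with $\xi=\alpha/(C\sqrt d)$, and return $B^{1/2}ZB^{1/2}$. This uses $\tilde O(N)$ samples and succeeds with probability at least $0.9$.

If $\delta\ge e^{-d}$, Lemma 3.4(b) can be used instead. It runs in polynomial time and costs $\tilde O(d^2/\varepsilon)=\tilde O(N)$ samples. ∎

## B Missing Proofs from Section 4

Assume $d=2h$. For odd $d$, append an independent $\mathcal N(0,3/2)$ coordinate to each distribution below.

For $\theta\in\mathbb R^{h\times h}$, let $Q_\theta$ be the law of $\sqrt{3/2}\,(G,\ \theta G+G')$, where $G,G'$ are independent standard Gaussians in $\mathbb R^h$. Its covariance is
$$\Sigma_\theta=\frac32\begin{pmatrix}I&\theta^\top\\ \theta&I+\theta\theta^\top\end{pmatrix}.$$
This lies between $I$ and $2I$ when $\|\theta\|\le1/10$. For a mixture of such laws, an estimate with Mahalanobis error $\alpha$ has Frobenius error at most $2\alpha$. Its lower-left block therefore gives the mixture average of $\theta$ to Frobenius error at most $2\alpha$.

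### B.1 Proof of Theorem 4.1

By Fact C.2 there is a constant $C_0$ such that an $h\times h$ matrix $A$ of independent uniform signs, or of independent standard Gaussians, has $\|A\|\le C_0\sqrt h/10$ except with probability $4e^{-h}$. Define
$$\theta(A)=\frac A{C_0\sqrt h},\qquad\eta=\frac{40C_0\alpha}{\sqrt h}.$$
The assumption $\alpha\le c\sqrt d$ ensures $\eta\le1$. Estimating $\eta\,\theta(A)$ to Frobenius error $2\alpha$ amounts to estimating $A$ to error $h/20$. We prove three bounds, which together imply the theorem.

**Bound 1: $n\ge c\,d^{3/2}\sqrt{L_*}/(\alpha\varepsilon)$ when $L\ge d$.** Set
$$\ell=\min\Big\{\frac L4,\ \frac{h^2}{1000}\Big\},\qquad m=\Big\lfloor\frac h{\sqrt{1000\,\ell}}\Big\rfloor,\qquad k=\lfloor\ell/\varepsilon\rfloor .$$
For large $d$ we have $\ell\ge d/4$ and $1\le m\le\sqrt d$. Suppose for contradiction that $\eta n/m\le k/2$.

We build an algorithm $M$ whose input is a list of sign matrices $A_1,\dots,A_m$. Put $\theta_0=0$. For $j\geq1$, put $\theta_j=\theta(A_j)$ if this has norm at most $1/10$, and $\theta_j=0$ otherwise. The algorithm proceeds as follows.

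1. Give each of $n$ records an independent label. The label is $0$ with probability $1-\eta$, and otherwise uniform in $[m]$.
2. If some nonzero label occurs more than $k$ times, return $0$.
3. Draw each record with label $j$ from $Q_{\theta_j}$, and run the covariance estimator.
4. Return the resulting estimate of $\bar A=\frac1m\sum_jA_j$, with entries clipped to $[-1,1]$.

Given labels that pass Step 2, changing one $A_j$ affects at most $k$ records. Also $\delta/\varepsilon\le\sqrt\delta\le e^{-2\ell}$. By group privacy, $M$ is $(\ell,e^{-\ell})$-DP with respect to the matrices.

Now draw $p$ uniformly from $[-1,1]^{h\times h}$. Given $p$, draw the entries of all the $A_j$ independently, with $\mathbb E[A_j\mid p]=p$. Each $A_j$ is marginally a uniform sign matrix. By a Chernoff bound, Step 2 stops with probability at most $me^{-k/6}$. So for large $d$, $\|M-\bar A\|_F\le h/20$ with probability at least $0.89$.

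Let $T_j=\langle M,A_j-p\rangle$. For an entry $e$, put $f_e(p)=\mathbb E[M_e\mid p]$. Differentiating the probability mass function gives
$$\mathbb E\Big[M_e\sum_j(A_{j,e}-p_e)\ \Big|\ p\Big]=(1-p_e^2)\,\frac{\partial f_e}{\partial p_e}.$$
Integrating by parts in $p_e$ and summing over $e$ yields $\sum_j\mathbb ET_j=2\,\mathbb E\langle M,p\rangle$.

We have $\mathbb E\langle\bar A,p\rangle=h^2/3$. The quantity $|\langle M-\bar A,p\rangle|$ is at most $h^2/20$ on success, and at most $2h^2$ always. Hence
$$\sum_j\mathbb ET_j\ge2\big(\tfrac13-0.05-0.22\big)h^2>\frac{h^2}{10}.\tag{8}$$

Let $M'$ be the output when $A_j$ is replaced by a conditionally independent copy. Given $p$, $M'$ is independent of $A_j$. Hoeffding's inequality gives
$$\Pr\big[\langle M',A_j-p\rangle>2h\sqrt\ell\,\big]\le e^{-2\ell}.$$
Apply the privacy of $M$ conditionally on $p$ and all the matrices, and then average. This gives $\Pr[T_j>2h\sqrt\ell\,]\le2e^{-\ell}$. Since $T_j\le2h^2$,
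$$\sum_j\mathbb ET_j\le2mh\sqrt\ell+4mh^2e^{-\ell}\le\Big(\frac2{\sqrt{1000}}+4\sqrt d\,e^{-d/4}\Big)h^2<\frac{h^2}{10}$$
for large $d$. This contradicts (8). Therefore $n>mk/(2\eta)\ge c\,d^{3/2}\sqrt{L_*}/(\alpha\varepsilon)$.

**Bound 2: $n\ge c\,d^2/(\alpha\varepsilon)$.** Let $A$ have independent standard Gaussian entries, and sample from $(1-\eta)Q_0+\eta Q_{\theta(A)}$. Let $M$ be the resulting estimate of $A$, projected onto the Frobenius ball of radius $2h$.

For large $d$, $\|M-A\|_F\le h/20$ with probability at least $0.89$. We always have $|\langle M-A,A\rangle|\le(2h+\|A\|_F)\|A\|_F$. Since $\|A\|_F/h\to1$ in mean square,
$$\mathbb E\langle M,A\rangle\ge\big(1-0.05-0.33-o(1)\big)h^2\ge h^2/2 .\tag{9}$$

Let $S$ be the set of records drawn from the second component. For such a record, the gradient of the log-density in $\theta$ is $G_i'G_i^\top$. Gaussian integration by parts in $A$, conditionally on $S$, gives
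$$\mathbb E\langle M,A\rangle=\frac1{C_0\sqrt h}\ \mathbb E\sum_{i\in S}\langle M,G_i'G_i^\top\rangle .\tag{10}$$
Differentiation under the integral is justified because $M$ is bounded.

If $Y,Y'$ are $(\varepsilon,\delta)$-close and $|f|\le b$, then splitting $f$ into its positive and negative parts shows that
$$\mathbb Ef(Y)\le\mathbb Ef(Y')+2\varepsilon\,\mathbb E|f(Y')|+2\delta b .$$
Fix $S$ and $i\in S$, and let $M'$ be the output with record $i$ replaced by $0$. Apply the last inequality conditionally on $A$ and the data, with $f=\langle\cdot,G_i'G_i^\top\rangle$ and $b=2h\|G_i\|\|G_i'\|$.

Since $M'$ is independent of $(G_i,G_i')$, averaging gives $\mathbb Ef(M')=0$ and $\mathbb E|f(M')|\le2h$. Also $\mathbb Eb\le2h^2$. Each term of the sum in (10) thus has expectation at most $4\varepsilon h+4\delta h^2\le8\varepsilon h$. As $\mathbb E|S|=\eta n$, (9) and (10) give
$$n\ge\frac{C_0h^{3/2}}{16\,\eta\varepsilon}\ge\frac{c\,d^2}{\alpha\varepsilon}.$$

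**Bound 3: $n\ge c\,d^2/\alpha^2$.** This bound is classical, and it follows from the same calculation. Sample from $Q_{\eta\theta(A)}$. Inequality (9) still holds. Integration by parts and Cauchy–Schwarz give
$$\frac{h^2}2\le\frac\eta{C_0\sqrt h}\ \mathbb E\Big\langle M,\sum_{i\le n}G_i'G_i^\top\Big\rangle\le\frac{\eta}{C_0\sqrt h}\cdot2h\cdot h\sqrt n .$$
Hence $n\ge c\,h/\eta^2\ge c\,d^2/\alpha^2$. ∎

### B.2 Proof of Lemma 4.2

If $K$ is below a sufficiently large constant, the claim follows from Theorem 4.1. Otherwise put $R=K^{1/4}-1$. For $K=\infty$, take $R$ arbitrarily large.

If $\|\theta\|\le R$, the map $(G,G')\mapsto(G,\theta G+G')$ and its inverse have norm at most $1+R$. After a common rescaling, all these laws $Q_\theta$ therefore belong to $\mathcal P_K$. By a volume argument, the ball $\|\theta\|\le R$ contains $(R/2)^{h^2}$ or more matrices at pairwise operator distance at least $2$.

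For two of them, $\theta$ and $\theta'$, choose a unit vector $u$ with $\|(\theta-\theta')^\top u\|\ge2$. The variance in direction $(-\theta^\top u,u)$ is at least five times as large under $Q_{\theta'}$ as under $Q_\theta$. No estimate can have Mahalanobis error at most $1/2$ for both.

The sets of successful outputs are thus disjoint. On a fixed reference dataset, one of them has probability at most $(R/2)^{-h^2}$. Group privacy gives
$$0.9\le e^{\varepsilon n}\big((R/2)^{-h^2}+\delta/\varepsilon\big).$$
Since $\delta/\varepsilon\le e^{-L/2}$, the claim follows. ∎

## C Concentration Inequalities and Tail Bounds

**Fact C.1.** *Let $W,W_1,\dots,W_m$ be independent and identically distributed in $\mathbb R^d$, with $\mathbb Ee^{\langle v,W\rangle}\le e^{\|v\|^2}$ for all $v$. For every $u>0$:*

*(a) $\Pr[\langle v,W\rangle^2>4u\|v\|^2]\le2e^{-u}$ for each fixed $v$.*

*(b) $\Pr[\|W\|^2>4d+6u]\le e^{-u}$.*

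*(c) With probability at least $1-2e^{-u}$,*
$$\Big\|\frac1m\sum_iW_iW_i^\top-\mathbb EWW^\top\Big\|\le C\Big(\sqrt{\frac{d+u}m}+\frac{d+u}m\Big).$$

Part (a) is the Chernoff bound, part (b) follows from [HKZ12], and part (c) follows from [W19, Theorem 6.5].

**Fact C.2** ([V18, Section 4.4]). *A $p\times q$ matrix of independent standard Gaussians, or of independent uniform signs, has operator norm at most $C(\sqrt p+\sqrt q+\sqrt u)$ with probability at least $1-4e^{-u}$. The same bound, with $p=q=d$, holds for a standard Gaussian element of the space of symmetric $d\times d$ matrices.*
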